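\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\newtheorem{df}{Definition}
\newtheorem*{questions}{Questions}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\un}{\mathbf{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{abstract}
Let $M$ be an infinite factor with separable predual, for instance $B(\ell^2)$, and let $\rho$ be a normal state on $M$. Suppose that a real number $I(N)$ is attached to every matrix subfactor $N\subset M$, and that $I(A\vee B)=I(A)+I(B)$ whenever $A$ and $B$ commute and are uncorrelated in $\rho$. It is not assumed that $I(N)$ is determined by the spectrum of the reduced density $d_N$. If $I$ is bounded on qubits with eigenvalues in $[\frac13,\frac23]$, we prove that $I(N)$ is an additive function of this spectrum plus one fixed linear functional of the modular Hamiltonian $-\log d_N$. If instead $I$ is subadditive then, with no regularity hypothesis, it is a nonnegative combination of the von Neumann entropy and $\log\rk d_N$, plus a function of the dimension. Both results rest on a theorem which identifies additive functions of subsystems with additive functions of measurements.
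\end{abstract}

\title{On the information of quantum subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries and main results}\label{sec:prelim}

We fix an infinite factor $M$ with separable predual and a normal state $\rho$ on $M$. Thus $M$ is $B(H)$ with $H$ separable and infinite-dimensional, or is of type II$_\infty$ or III. The state need not be faithful. We freely use that all infinite projections of $M$ are equivalent, that a finite sum of finite projections is finite, and that $M\cong B(\ell^2)\otimes M$. A projection $Z$ is \textbf{null} if $\rho(Z)=0$. Logarithms are to base $2$.

A \textbf{subsystem} is a $*$-subalgebra $N\ni1$ of $M$ isomorphic to some $M_n(\C)$. The number $n=n(N)$ is its \textbf{size}, and a subsystem of size $2$ is a \textbf{qubit}. The relative commutant $N^c=N'\cap M$ is again an infinite factor. The \textbf{density} $d_N\in N$ is defined by $\rho(x)=\tr_N(d_Nx)$ for $x\in N$, where $\tr_N1=n$. We write $\p(N)$ for the list of its $n$ eigenvalues, and we set $\log d_N=0$ on the kernel of $d_N$. The operator $-\log d_N$ is known as the modular Hamiltonian of $N$.

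Commuting subsystems $A,B$ generate a subsystem $A\vee B\cong A\otimes B$. They are \textbf{independent}, $A\perp B$, if moreover $\rho(xy)=\rho(x)\rho(y)$ for $x\in A$, $y\in B$.

\begin{df}
An \textbf{information on subsystems} is a real function $I$ on the set of all subsystems such that
\[
I(A\vee B)=I(A)+I(B)\quad\text{whenever }A\perp B.
\]
\end{df}

The state is fixed and no invariance is required. In particular, two subsystems with isomorphic reduced states may receive different values.

\begin{df}
A real function $I$ on subsystems is
\begin{itemize}
\item \textbf{bounded} if it is bounded on the qubits $N$ for which the eigenvalues of $d_N$ lie in $[\frac13,\frac23]$;
\item \textbf{continuous} if $I(N_k)\to I(N)$ whenever $N_k,N$ are qubits with eigenvalues $\frac13,\frac23$ and $d_{N_k}\to d_N$ strongly;
\item \textbf{subadditive} if $I(A\vee B)\le I(A)+I(B)$ for all commuting $A,B$.
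\end{itemize}
\end{df}

Let $\Sigma$ consist of all finite probability vectors if $M$ has an infinite null projection, and of the strictly positive ones otherwise. By Lemma~\ref{lem:ancilla} below, these are exactly the vectors $\p(N)$.

\begin{df}
A \textbf{symmetric information} is a function $I_s:\Sigma\to\R$, invariant under permutations of entries, such that $I_s(\p\otimes\q)=I_s(\p)+I_s(\q)$.
\end{df}

\begin{thm}\label{thm:main}
For every bounded information $I$ on subsystems there are a unique symmetric information $I_s$ and a unique self-adjoint $\mu\in M^*$ with $\mu(1)=0$ such that
\begin{equation}\label{eq:main}
I(N)=I_s(\p(N))+\mu(\log d_N)\qquad\text{for all }N.
\end{equation}
The functional $\mu$ vanishes on infinite null projections, and $I_s(p,1-p)$ is bounded for $\frac13\le p\le\frac23$. Conversely, every such pair $(I_s,\mu)$ defines a bounded information. This information is continuous if and only if $\mu$ is normal.
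\end{thm}

Write $S(\p)=-\sum p_i\log p_i$, so that $S(\p(N))$ is the von Neumann entropy of $N$.

\begin{thm}\label{thm:sub}
A real function $I$ on subsystems is a subadditive information if and only if
\begin{equation}\label{eq:sub}
I(N)=a\,S(\p(N))+b\log\rk d_N+\ell(n(N)),
\end{equation}
where $a,b\ge0$ and $\ell(mn)=\ell(m)+\ell(n)$ for all $m,n\ge1$.
\end{thm}

Neither boundedness nor continuity is assumed here. For faithful $\rho$ the middle term can be absorbed in $\ell$. For a vector state on $B(H)$, a subadditive information which vanishes on unentangled subsystems is therefore a combination of the entanglement entropy and the logarithm of the Schmidt rank.

Our starting point is the paper \cite{PSq} of Paszkiewicz and Sobieszek, who describe the bounded continuous additive functions of \emph{measurements} in $B(H)$. We need a version of their notion. A \textbf{partition} is a finite sequence $\PP=(P_i)$ of infinite projections with sum $1$, and $(\rho(P_i))$ is its \textbf{distribution}. Partitions $\PP,\QQ$ are \textbf{independent}, $\PP\perp\QQ$, if they commute, all $P_iQ_j$ are infinite, and $\rho(P_iQ_j)=\rho(P_i)\rho(Q_j)$. We then put $\PP\cdot\QQ=(P_iQ_j)$.

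\begin{df}
An \textbf{information on partitions} is a real function $J$ on partitions, invariant under reordering, with $J(\PP\cdot\QQ)=J(\PP)+J(\QQ)$ for $\PP\perp\QQ$.
\end{df}

By a \textbf{system} we mean a finite system of matrix units $e=(e_{ij})$ with $\sum e_{ii}=1$. It spans a subsystem $N$, and its diagonal $(e_{ii})$ is a partition. If $\rho(e_{ij})=0$ for $i\ne j$, then $d_N=\sum\rho(e_{ii})e_{ii}$. In that case we call $e$ an \textbf{eigensystem} and its diagonal an \textbf{eigenpartition} of $N$.

\begin{thm}\label{thm:reduction}
The rule
\[
I(N)=J(\PP)\quad\text{for every eigenpartition $\PP$ of $N$}
\]
defines a bijection between all informations $I$ on subsystems and all informations $J$ on partitions.
\end{thm}

The theory for partitions rests on identities $\PP\cdot\DD=\PP'\cdot\DD$ with $\PP\ne\PP'$. Subsystems admit no such identities, since $A$ is the relative commutant of $B$ in $A\vee B$. It is not even evident that two maximally mixed qubits carry the same information. We obtain this from finite symplectic geometry, and then use maximally mixed subsystems to dephase arbitrary ones.

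Apart from elementary facts, the proofs use the following two results.

\begin{thm}[Lyapunov \cite{L}]\label{thm:L}
Given finitely many nonatomic complex measures $\nu$ on a measurable space $X$ and a probability vector $(\tau_i)$, there is a measurable partition $(X_i)$ of $X$ with $\nu(X_i)=\tau_i\nu(X)$ for all $\nu$ and $i$.
\end{thm}

\begin{thm}[Bunce and Wright \cite{BW}]\label{thm:BW}
Let a von Neumann algebra have no summand of type {\rm I}$_2$. Every bounded real function on its projections which is additive on orthogonal pairs extends to a bounded self-adjoint linear functional.
\end{thm}

Section~\ref{sec:conn} shows that any two subsystems are joined by a chain of independent ones. Theorems \ref{thm:reduction}, \ref{thm:main} and \ref{thm:sub} are proved in Sections \ref{sec:red}, \ref{sec:desc} and \ref{sec:sub} respectively. Section~\ref{sec:rem} contains comments on the hypotheses, a finite-dimensional corollary and a comparison with earlier work.

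\section{Connectedness of the space of subsystems}\label{sec:conn}

In this section $R$ is any infinite factor with separable predual, $\Omega$ is a finite set of normal functionals on $R$, and $\tau=(\tau_i)$ is a strictly positive probability vector. Later $R$ will be $M$, a relative commutant, or a corner of $M$.

\begin{thm}\label{thm:conn}
For any subsystems $A,A'$ of $R$ there are subsystems
\[
A=B_0,\ B_1,\dots,B_r,\ B_{r+1}=A',\qquad r\ge1,
\]
such that each $B_l$ with $1\le l\le r$ commutes with $B_{l-1}$ and $B_{l+1}$ and is spanned by a system $f^l$ satisfying
\begin{equation}\label{eq:chain}
\omega(xf^l_{ij})=\delta_{ij}\tau_i\,\omega(x),\qquad x\in B_{l-1}\cup B_{l+1},\ \omega\in\Omega.
\end{equation}
\end{thm}

The proof has two steps. First we ignore $\Omega$ and join $A$ to $A'$ through infinite-dimensional subfactors. Then we choose the $B_l$ inside these. We begin with two lemmas.

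\begin{lem}\label{lem:ancilla}
A. Every partition in $R$ is the diagonal of a system $f$ with $\omega(f_{ij})=0$ for $i\ne j$, $\omega\in\Omega$.

B. There is a system $f$ in $R$ with $\omega(f_{ij})=\delta_{ij}\tau_i\omega(1)$ for $\omega\in\Omega$.
\end{lem}

\begin{proof}
An infinite factor contains a unital copy of $B(L^2[0,1))$, hence a copy of $L^\infty[0,1)$ whose nonzero projections are infinite. Normal functionals restrict to nonatomic measures on it.

A. Take any $n\times n$ system $e$ with the given diagonal. Theorem~\ref{thm:L}, applied in its relative commutant, gives projections $E_1+\dots+E_n=1$ there with $\omega(e_{ij}E_k)=\omega(e_{ij})/n$. Put $f_{ij}=\sum_k\zeta^{(i-j)k}e_{ij}E_k$, where $\zeta$ is a primitive $n$th root of unity.

B. Theorem~\ref{thm:L}, applied to $\Omega$ and Lebesgue measure, gives a partition with $\omega(P_i)=\tau_i\omega(1)$. Now use A.
\end{proof}

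Three consequences will be used without comment. Every partition of $M$ is an eigenpartition. Every infinite projection $F$ splits into infinite projections of probabilities $\tau_i\rho(F)$. For every subsystem $N$ there is $B\perp N$ with $\p(B)=\tau$; here take $R=N^c$ and the functionals $\rho(x\,\cdot)$, with $x$ running through a basis of $N$.

A self-adjoint unitary is a \textbf{balanced symmetry} if both its spectral projections are infinite.

\begin{lem}\label{lem:unitary}
A. Let $(e_{ij})$ span a qubit $A\subset R$. The unitary group $U(R)$ is generated by $U(A)$ and the unitaries commuting with $e_{11}$.

B. $U(R)$ is generated by balanced symmetries, and each of these is a commutator.
\end{lem}

\begin{proof}
Write elements of $R$ as $2\times2$ matrices over $A'\cap R$.

A. Suppose that both entries $x,y$ in the first column of a unitary $u$ are invertible. As $|x|^2+|y|^2=1$, we have $x=v_1\cos\theta$ and $y=v_2\sin\theta$ with $v_1,v_2$ unitary and $\theta$ self-adjoint. Let $r_\theta$ be the rotation matrix with angle $\theta$. The unitary $r_\theta^*\diag(v_1,v_2)^*u$ has first column $(1,0)$, so it is diagonal. Also $r_\theta$ is conjugate under $U(A)$ to $\diag(e^{i\theta},e^{-i\theta})$. Hence the generated subgroup contains $u$. Such $u$ form a nonempty norm-open set, and $U(R)$ is connected.

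B. The argument is that of \cite{HK}. The subgroup generated by balanced symmetries is normal and contains
\[
\begin{pmatrix}0&v\\v^*&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}=\diag(v,v^*).
\]
Splitting $e_{22}$ into countably many infinite projections, we can write $\diag(v,1)$ as
\[
\diag(v,1,1,\dots)=\diag(v,v^*,v,v^*,\dots)\,\diag(1,v,v^*,v,\dots).
\]
Each factor is conjugate to some $\diag(w,w^*)$; for the second, halve the block $1$. So the subgroup contains all diagonal unitaries and, being normal, also $U(A)$. By A it is $U(R)$. Finally, all balanced symmetries are conjugate, and there are balanced symmetries $s,s'$ whose product is a balanced symmetry. If $s'=usu^*$, then $ss'=sus^{-1}u^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
1. Consider the graph whose vertices are the unital type I$_\infty$ subfactors of $R$ with infinite relative commutant, two vertices being adjacent if they commute. Minimal projections of a vertex are infinite in $R$, so $U(R)$ acts transitively on the vertices. We claim that the graph is connected.

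Write $R=K\otimes L\otimes R_0$ with $K,L\cong B(\ell^2)$ and $R_0\cong R$. Let $G\subset U(R)$ be the stabiliser of the component containing $K$ and $L$. It contains $U(K\otimes R_0)$, which fixes $L$, and $U(L\otimes R_0)$, which fixes $K$. For a projection $P$ let $U_P$ be the group of unitaries equal to $1$ on $P^\perp$. Choose minimal projections $E\in K$, $E'\in L$. For $v,w\in U(R_0)$ the group commutators satisfy
\[
[\,vE+1-E,\ wE'+1-E'\,]=[v,w]EE'+1-EE'.
\]
By Lemma~\ref{lem:unitary}B, $U_{EE'}\subset G$.

Take $F\in R_0$ with $F,F^\perp$ infinite, and a $2\times2$ system $(e_{ij})$ in $K$. A unitary of $L\otimes R_0$ carries $E'$ to $F$, hence $EE'$ to $EF$. Unitaries of $K\otimes R_0$ carry $EF$ to $e_{11}$ and to $e_{22}$. So $G$ contains $U_{e_{11}}$, $U_{e_{22}}$ and $U(K)$. Lemma~\ref{lem:unitary}A gives $G=U(R)$, which proves the claim.

2. Every subsystem commutes with some vertex. So there is a path $K_1,\dots,K_r$ with $K_1$ commuting with $A$ and $K_r$ commuting with $A'$. Choose $f^l$ in $K_l$ successively by Lemma~\ref{lem:ancilla}B, using the functionals $\omega(x\,\cdot)$ with $x$ in a basis of $B_{l-1}$. For $l=r$ include also a basis of $A'$. The remaining cases of \eqref{eq:chain} follow from $\omega(f^l_{ij}f^{l+1}_{km})=\delta_{ij}\delta_{km}\tau_i\tau_k\omega(1)$.
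\end{proof}

A partition of an infinite projection $F\in M$ means a partition in $FMF$. Two such partitions are \textbf{independent in $F$} if they commute, all $P_iQ_j$ are infinite, and $\rho(P_iQ_j)\rho(F)=\rho(P_i)\rho(Q_j)$.

\begin{crr}\label{crr:chain}
Any two partitions of an infinite projection $F$ are joined by a finite chain of partitions of $F$ in which neighbours are independent in $F$ and the intermediate terms have probabilities $\tau_i\rho(F)$.
\end{crr}

\begin{proof}
Extend the two partitions to systems in $FMF$, apply Theorem~\ref{thm:conn} with $\Omega=\{\rho|_{FMF}\}$, and take diagonals.
\end{proof}

\section{Reduction to partitions}\label{sec:red}

Let $p$ be prime and give $V=\mathbb F_p^{14}$ a symplectic form $[\cdot,\cdot]$. A \textbf{plane} is a nondegenerate two-dimensional subspace. The next lemma also follows from Piterman's computation of the spectrum of the orthogonality graph of planes \cite[Theorem 1.2]{Pi}. In the dimension we use there is a short direct proof.

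\begin{lem}\label{lem:sympl}
If a real function $\psi$ on planes has the same sum over all orthogonal decompositions of $V$ into seven planes, then $\psi$ is constant.
\end{lem}

\begin{proof}
We may assume that the sums are $0$. Symplectic groups act transitively on planes. Hence the mean $\mathbb E\psi$ over all planes is $0$, and the mean of $\psi$ over the planes in $\Pi^\perp$ is $-\psi(\Pi)/6$.

Put $F(x,y)=\psi(\operatorname{span}(x,y))$ if $[x,y]=1$, and $F(x,y)=0$ otherwise. A symplectic space of dimension $2k$ has $h_k=(p^{2k}-1)p^{2k-1}$ pairs with $[x,y]=1$, equally many in each plane. Let $\widehat F(a,b)=\sum_{x,y}F(x,y)\zeta^{[a,x]+[b,y]}$, where $\zeta=e^{2\pi i/p}$. Then $\widehat F(0,0)=0$, $\sum|\widehat F|^2=p^{28}h_7\,\mathbb E\psi^2$, and
\[
\sum_{a,b\in\Pi}\widehat F(a,b)=p^4\sum_{x,y\in\Pi^\perp}F(x,y)=-\tfrac16p^4h_6\,\psi(\Pi).
\]
A nonzero pair $(a,b)$ lies in $\Pi\times\Pi$ for at most a fraction $(p^2-1)/(p^{14}-1)$ of the planes. Applying the Cauchy--Schwarz inequality and averaging over $\Pi$, we get
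\[
\tfrac1{36}p^8h_6^2\,\mathbb E\psi^2\le p^4\,\frac{p^2-1}{p^{14}-1}\,p^{28}h_7\,\mathbb E\psi^2.
\]
If $\psi\ne0$, this says $(p^{12}-1)^2\le36p^{15}(p^2-1)$. But $(p^{12}-1)^2\ge\frac12p^{24}\ge64p^{17}$.
\end{proof}

Call $N$ \textbf{maximally mixed} if $d_N$ is a scalar. In the next two lemmas $I$ is any information on subsystems.

\begin{lem}\label{lem:mixed}
Maximally mixed subsystems of the same size have the same information.
\end{lem}

\begin{proof}
A maximally mixed subsystem is generated by jointly independent maximally mixed subsystems of prime sizes. So it suffices to compare $A,A'$ of prime size $p$. By Theorem~\ref{thm:conn} with $\tau$ uniform, we may assume $A\perp A'$. Adjoining five further independent maximally mixed subsystems, we obtain a maximally mixed $N\cong M_p(\C)^{\otimes7}$ whose first two tensor factors are $A$ and $A'$.

Let $W(v)\in N$, $v\in V$, be the tensor products of powers of the shift and clock matrices. They form a basis of $N$, the product $W(v)W(w)$ is a multiple of $W(v+w)$, and $W(v)W(w)=\zeta^{[v,w]}W(w)W(v)$. For a plane $\Pi$, the span $N_\Pi$ of $\{W(v):v\in\Pi\}$ is a $*$-algebra of dimension $p^2$ with trivial centre, hence a subsystem. Orthogonal planes give commuting subsystems, and commuting subsystems of $N$ are independent because $\rho|_N$ is a trace. So $\psi(\Pi)=I(N_\Pi)$ sums to $I(N)$ over every orthogonal decomposition. Lemma~\ref{lem:sympl} gives $I(A)=I(A')$.
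\end{proof}

For a system $e$ we write $I(e)$ for the information of its span.

\begin{lem}\label{lem:dephase}
Eigensystems with the same diagonal have the same information.
\end{lem}

\begin{proof}
Let $e$ be any $n\times n$ system, with span $N$, and let $\Gamma=\{\pm1\}^n$. An \emph{ancilla} for $e$ is a system $f=(f_{gh})_{g,h\in\Gamma}$ spanning a maximally mixed $B\perp N$. Put
\[
w=\sum_{i,g}g_i\,e_{ii}f_{gg},\qquad e^f_{ij}=we_{ij}w^*=e_{ij}\sum_{g}g_ig_j\,f_{gg}.
\]
Then $e^f$ is an eigensystem with the same diagonal as $e$.

1. \emph{If $e$ is an eigensystem, then $I(e^f)=I(e)$.} Indeed, $w$ commutes with $d_{N\vee B}=2^{-n}d_N$, so conjugation by $w$ preserves $\rho$ on $N\vee B$. Hence $wNw^*$ and $wBw^*$ are independent and generate $N\vee B$, and $wBw^*$ is maximally mixed. Thus $I(e^f)+I(wBw^*)=I(e)+I(B)$, and Lemma~\ref{lem:mixed} applies.

2. \emph{For every $e$, the number $\widetilde I(e)=I(e^f)$ does not depend on $f$.} Let $f,f'$ be ancillas with spans $B,B'$. Apply Theorem~\ref{thm:conn} in $N^c$, with $\tau$ uniform on $\Gamma$ and the functionals $\rho(e_{ij}\,\cdot)$. This reduces us to the case where $N,B,B'$ commute and $\rho$ is a product state on the three. Then $f'$ is an ancilla for $e^f$, $f$ is an ancilla for $e^{f'}$, and $(e^f)^{f'}=(e^{f'})^f$. By step 1, $I(e^f)=I(e^{f'})$.

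3. \emph{Let $s\in N^c$ be a balanced symmetry, $u=1-e_{kk}+e_{kk}s$ and $e'=ueu^*$. Then $\widetilde I(e')=\widetilde I(e)$.} Take a qubit $A\subset N^c$ containing $s$, and choose $f$ with maximally mixed span independent of $N\vee A$. It is an ancilla for both $e$ and $e'$. Let $E_\pm=(1\pm s)/2$, and let $\bar g$ be $g$ with its $k$th sign reversed. The system
\[
f'_{gh}=E_+f_{gh}+E_-f_{\bar g\bar h}
\]
commutes with $N$, and $\rho(xf'_{gh})=\delta_{gh}2^{-n}\rho(x)$ for $x\in N$. So $f'$ is an ancilla for $e$. With $\epsilon=\delta_{ik}+\delta_{jk}$ we have
\[
e^{f'}_{ij}=e_{ij}\big(E_++(-1)^\epsilon E_-\big)\sum_gg_ig_jf_{gg}=e_{ij}s^\epsilon\sum_gg_ig_jf_{gg}=(e')^f_{ij},
\]
and step 2 gives the claim.

Now let $e,e'$ be any systems with the same diagonal $(P_i)$. The unitary $\sum e'_{i1}e_{1i}$ carries $e$ to $e'$ and commutes with all $P_i$. Apply Lemma~\ref{lem:unitary}B in each corner $P_kMP_k$. For any system with this diagonal and span $N$, the map $s\mapsto P_ks$ is an isomorphism of $N^c$ onto the corner. So $e'$ is reached from $e$ by finitely many moves as in step 3, and $\widetilde I(e)=\widetilde I(e')$. On eigensystems $\widetilde I=I$ by step 1.
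\end{proof}

The last lemma of this section combines the Latin square argument of \cite[Proposition 2]{PS} with Corollary~\ref{crr:chain}.

\begin{lem}\label{lem:latin}
Let $J$ be an information on partitions. Suppose that $P_i=P_i'$ for $i>k$, and that $P_1,\dots,P_k,P'_1,\dots,P'_k$ all have the same probability, possibly $0$. Then $J(\PP)=J(\PP')$.
\end{lem}

\begin{proof}
By Corollary~\ref{crr:chain} with $\tau$ uniform, we may assume that $(P_i)_{i\le k}$ and $(P_i')_{i\le k}$ are independent in their common sum. Split each $P_i$ with $i>k$ into $k$ infinite projections $P_{il}$ of equal probability, and set
\[
D_l=\sum_{\substack{i,j\le k\\ j-i\equiv l\ (\mathrm{mod}\ k)}}P_iP_j'+\sum_{i>k}P_{il},\qquad1\le l\le k.
\]
Then $\DD=(D_l)$ is independent of $\PP$ and of $\PP'$, and $\PP\cdot\DD=\PP'\cdot\DD$ up to order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Given $I$, Lemmas \ref{lem:ancilla}A and \ref{lem:dephase} define $J$ on all partitions. It is invariant under reordering. Let $\PP,\QQ$ commute, with all $P_iQ_j$ infinite, and take an eigensystem $(e_{ij,kl})$ with diagonal $(P_iQ_j)$. Then $(\sum_je_{ij,kj})_{i,k}$ and $(\sum_ie_{ij,il})_{j,l}$ are eigensystems with diagonals $\PP$ and $\QQ$. They span commuting subsystems $A,B$, and
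\begin{equation}\label{eq:transfer}
J(\PP)+J(\QQ)-J\big((P_iQ_j)\big)=I(A)+I(B)-I(A\vee B).
\end{equation}
If $\PP\perp\QQ$ then $A\perp B$. So $J$ is an information.

Conversely, let $J$ be given. Two eigenpartitions of $N$ differ only in order and in how they split the spectral projections of $d_N$. So $I$ is well defined by Lemma~\ref{lem:latin}. Eigenpartitions of independent $A,B$ are independent, and their product is an eigenpartition of $A\vee B$. Hence $I$ is an information.
\end{proof}

\section{Description of bounded information}\label{sec:desc}

Fix an information $I$ and the corresponding $J$, and write $\varphi(P)=J(P,P^\perp)$. We follow the plan of \cite{PSq}: describe $J$ on commutative subalgebras, glue the results, and apply a Gleason-type theorem. Since our algebra and our regularity hypothesis are different, we give full proofs.

A projection is \textbf{heavy} if it is infinite and not null. A partition is \textbf{regular} if all its terms are heavy. A \textbf{boolean structure} is a von Neumann subalgebra $\A\ni1$ of $M$ whose nonzero projections are infinite and for which $(\A,\rho)$ is isomorphic to $L^\infty[0,1)$ with Lebesgue measure. We treat its projections as sets.

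Every finite or countable family of heavy projections with sum $1$ lies in a boolean structure; compare \cite[Lemmas 1 and 2]{PSq}. To see this, take a unital copy of $B(\ell^2)$ in each corner and identify an eigenbasis of the restriction of $\rho$ with the Fourier basis of $L^2[0,1)$. On the multiplication operators $\rho$ is then a positive multiple of Lebesgue measure. The direct sum of these algebras is the required structure.

We also note an averaging property.
\begin{itemize}
\item[$(*)$] If $F\in\A$ is a projection and $0<s<\rho(F)$, then $\frac{s}{\rho(F)}F$ is a norm limit of averages of projections $Q\le F$ in $\A$ with $\rho(Q)=s$.
\end{itemize}
Indeed, identify $F$ with a circle, average an arc over $k$ equally spaced rotations, and let $k\to\infty$.

\begin{lem}\label{lem:unique}
Let $\mu\in M^*$, $\mu(1)=0$ and $0<s<1$. If $\mu$ is constant on the projections $P$ with $P,P^\perp$ infinite and $\rho(P)=s$, then $\mu=0$.
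\end{lem}

\begin{proof}
The constant is $0$ by $(*)$ with $F=1$. Let $P,P^\perp$ be heavy and $\rho(P)<s$. Averaging $P+Q$ over $Q\le P^\perp$ gives $\mu(P)+\theta\mu(P^\perp)=0$ for some $\theta<1$, so $\mu(P)=0$. By splitting, $\mu$ vanishes on all heavy projections. If $P,P^\perp$ are infinite, one of them is heavy, so $\mu(P)=0$. By splitting again, $\mu$ vanishes on all infinite projections, and by taking complements on all projections.
\end{proof}

Let $V,W\in\A$ be disjoint sets of equal positive measure. A partition $\PP$ in $\A$ \textbf{admits $(V,W)$ with ratio $t$} if $V\le P_i$, $W\le P_j$, $i\ne j$ and $t=\rho(P_j)/\rho(P_i)$. The \textbf{swap} $T\PP$ is obtained by exchanging $V$ and $W$. Any two partitions in $\A$ with the same distribution are linked by finitely many swaps: correct the first term, then the second, and so on. The next lemma comes from \cite[Propositions 3 and 4]{PS}. It does not need boundedness.

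\begin{lem}\label{lem:swap}
For $\PP$ in $\A$ admitting $(V,W)$ with ratio $t$, the number
\[
\Delta_t(V,W)=J(T\PP)-J(\PP)
\]
does not depend on $\PP$. If $s,t\in[1/L,L]$ and $\rho(V)\le(1+L)^{-2}$, then $\Delta_{st}(V,W)=\Delta_s(V,W)+\Delta_t(V,W)$.
\end{lem}

\begin{proof}
Put $\delta(\PP)=J(T\PP)-J(\PP)$. Suppose that $\PP\perp\DD$ admit $(V,W)$ with ratios $t,s$. Then $\PP\cdot\DD$ admits it with ratio $st$, $T\PP\perp T\DD$, and $T\PP\cdot T\DD=T(\PP\cdot\DD)$. So
\begin{equation}\label{eq:delta}
\delta(\PP\cdot\DD)=\delta(\PP)+\delta(\DD).
\end{equation}
For ratio $1$ we have $\delta=0$ by Lemma~\ref{lem:latin}.

Let $\PP,\QQ$ both have ratio $t$, and let $X\ge V$, $Y\ge W$ be atoms of their common refinement. Assume first that $\rho(V)\le\frac t{1+t}\rho(X)$ and $\rho(W)\le\frac1{1+t}\rho(Y)$. Cutting every atom in the proportion $t:1$, we find $\DD$ independent of $\PP$ and $\QQ$ which admits $(V,W)$ with ratio $1/t$. Then $\delta(\PP)=-\delta(\DD)=\delta(\QQ)$. In general, cut $V$ and $W$ into sufficiently many equal pieces and swap these in turn. The measures of the atoms do not change in the process.

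Under the last hypothesis of the lemma there are independent two-term partitions admitting $(V,W)$ with ratios $s$ and $t$, and \eqref{eq:delta} applies.
\end{proof}

For the rest of this section $I$ is bounded. Thus $|\varphi(P)|\le C$ whenever $P,P^\perp$ are infinite and $\frac13\le\rho(P)\le\frac23$.

\begin{lem}\label{lem:structure}
For each boolean structure $\A$ there are a function $h_\A$ and a self-adjoint $\mu_\A\in\A^*$, with $\mu_\A(1)=0$ and $|\mu_\A|\le40C$ on projections, such that
\[
J(\PP)=h_\A(\p)+\sum\mu_\A(P_i)\log p_i
\]
for every partition $\PP$ in $\A$ with distribution $\p$.
\end{lem}

\begin{proof}
For $V,W\in\A$ of equal measure at most $\frac1{10}$, not necessarily disjoint, put
\[
\Delta(V,W)=\varphi(X+W)-\varphi(X+V),
\]
where $X$ is disjoint from both and has measure $\frac13-\rho(V)$. For $V\neq W$ this equals $\Delta_2(V\setminus W,W\setminus V)$, so it does not depend on $X$. Clearly $|\Delta|\le2C$. Using one $X$ for three sets gives $\Delta(U,V)+\Delta(V,W)=\Delta(U,W)$. Moreover
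\[
\Delta(V_1+V_2,W_1+W_2)=\Delta(V_1,W_1)+\Delta(V_2,W_2).
\]
When $V_1+V_2$ and $W_1+W_2$ are disjoint, this expresses two successive swaps. The general case follows by passing through a third set disjoint from both.

Identify the underlying space with $\R/\mathbb Z$, and let $\mathsf M$ be an invariant mean on all bounded functions on this abelian group. Set
\[
m(V)=\mathsf M_\theta\,\Delta\big(V,[\theta,\theta+\rho(V))\big).
\]
Then $m(V)-m(W)=\Delta(V,W)$. By invariance of $\mathsf M$, $m$ is additive on disjoint sets of total measure at most $\frac1{10}$. So it extends to a finitely additive function on all sets, bounded by $20C$. Let $\mu_\A$ be the integral with respect to $m-m(1)\rho$.

Let $L\ge3$, and let $V,W$ be disjoint with equal measure at most $(1+L)^{-2}$. The function $x\mapsto\Delta_{2^x}(V,W)$ is additive on $[-\log L,\log L]$ and bounded on $[-1,1]$, hence linear. Cutting $V$ and $W$ into small pieces, we conclude that
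\[
\Delta_t(V,W)=\big(\mu_\A(V)-\mu_\A(W)\big)\log t
\]
whenever the left side is defined. This says that $J(\PP)-\sum\mu_\A(P_i)\log p_i$ is unchanged by swaps.
\end{proof}

\begin{lem}\label{lem:same}
If $P$ and $P^\perp$ are heavy, then $m(P)=\mu_\A(P)$ is the same for all boolean structures $\A\ni P$.
\end{lem}

\begin{proof}
Let $p=k/n\in(0,1)$. Since $\mu_\A(1)=0$, the number $h_\A(p,1-p)$ is the average of $\varphi$ over all sums of $k$ terms of any uniformly distributed $n$-term partition in $\A$. Two independent such partitions lie in a common structure. By Corollary~\ref{crr:chain}, $h_\A(p,1-p)$ does not depend on $\A$. For $\rho(Q)=p$ we have
\[
\varphi(Q)=h_\A(p,1-p)+\mu_\A(Q)\log\tfrac p{1-p}.
\]
So the lemma holds for projections of rational probability other than $\frac12$.

Now let $P\in\A\cap\A_1$, and consider the structure $\A_2=\A_1P\oplus\A P^\perp$. By $(*)$ with rational $s<\frac12$ and the case just proved, $\mu_{\A_2}(P)=\mu_{\A_1}(P)$ and $\mu_{\A_2}(P^\perp)=\mu_\A(P^\perp)$. All three functionals vanish at $1$, so $\mu_{\A_1}(P)=\mu_\A(P)$.
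\end{proof}

\begin{lem}\label{lem:extend}
There is a self-adjoint $\mu\in M^*$ with $\mu(1)=0$ which extends $m$.
\end{lem}

\begin{proof}
Let $\G$ be either the class of heavy projections or the class of infinite ones. Suppose that a bounded function $m$ is given on $\{P:P,P^\perp\in\G\}$, and that $\sum m(P_i)=0$ whenever $1$ is the sum of at least two $P_i\in\G$. We claim that $m$ has a bounded extension to $\{P:P\in\G\text{ or }P^\perp\in\G\}$ such that $\sum m(P_i)=0$ for every finite decomposition $1=\sum P_i$ with at least one term in $\G$.

For $F\in\G$ put $m(F)=\sum m(F_i)$, where $F=\sum F_i$ is a splitting into at least two members of $\G$. If $F^\perp\in\G$, this agrees with the given value. Consequently the sum is unchanged when the splitting is refined within $\G$, and by Corollary~\ref{crr:chain} it does not depend on the splitting. For $E^\perp\in\G$ put $m(E)=-m(E^\perp)$. The extension is bounded, as two terms $F_i$ suffice.

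Let $E+F+E'=1$ with $F\in\G$, and split $F=F_1+F_2+F_3$ in $\G$. Then
\begin{align*}
m(E+F)+m(E'+F)&=m(E+F_1)+m(F_2)+m(F_3)\\
&\quad+m(E'+F_3)+m(F_1)+m(F_2)=m(F),
\end{align*}
because $E+F_1$, $F_2$ and $E'+F_3$ belong to $\G$ and sum to $1$. Thus $m(E+F)=m(E)+m(F)$. Iterating this and using $m(1)=0$ proves the claim.

Apply the claim to the function of Lemma~\ref{lem:same} and the heavy projections. Every partition has a heavy term, so the result satisfies the hypothesis for the infinite projections. A second application gives a bounded function on all projections which sums to $0$ over every finite decomposition of $1$. Such a function is additive, and Theorem~\ref{thm:BW} yields $\mu$.
\end{proof}

Put
\[
J'(\PP)=J(\PP)-\sum_{\rho(P_i)>0}\mu(P_i)\log\rho(P_i).
\]

\begin{lem}\label{lem:final}
The functional $\mu$ vanishes on infinite null projections, and $J'$ is an information which depends only on the distribution.
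\end{lem}

\begin{proof}
1. Independent regular partitions lie in a common boolean structure. By Lemma~\ref{lem:structure} and Corollary~\ref{crr:chain}, $J'(\PP)=h(\p)$ for regular $\PP$ with distribution $\p$, for some function $h$. If there is no infinite null projection, we are done. Assume from now on that there is one.

2. Let $Z$ be null with $Z,Z^\perp$ infinite. Fix a partition $(G_1,G_2)$ of $Z^\perp$ with probabilities $\frac13,\frac23$. For any partition $(Z_1,Z_2)$ of $Z$,
\[
\varphi(G_1+Z_1)+\varphi(Z)=J(G_1,G_2,Z_1,Z_2).
\]
By Lemma~\ref{lem:latin}, the right side does not depend on $(Z_1,Z_2)$. By step 1, neither does $\mu(Z_1)$. Splitting $Z$ in three shows that this common value is $0$, so $\mu(Z)=0$. Every infinite null projection is a sum of two such $Z$. It follows that the sum subtracted in the definition of $J'$ is additive on independent partitions, so $J'$ is an information.

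3. Call a probability vector \emph{singular} if it has a zero entry. We show that for singular $\p$ we have $J'(\PP)=\gamma(\p,Z)$ for some function $\gamma$, where $Z$ is the sum of the null terms of $\PP$. By Lemma~\ref{lem:latin} it suffices to compare
\[
\PP=(P_1,\dots,P_r,Z_1,\dots,Z_s),\qquad\PP'=(P'_1,\dots,P'_r,Z_1,\dots,Z_s),
\]
with $\rho(P_i)=\rho(P_i')>0$ and the $Z_k$ null. By Corollary~\ref{crr:chain} we may assume that $(P_i)$ and $(P_i')$ are independent in $Z^\perp$. Split each $Z_k$ into infinite projections $Z_{k1},\dots,Z_{kr}$ and let $Y_j=\sum_kZ_{kj}$. The partitions $\QQ=(P_j'+Y_j)$ and $\QQ'=(P_j+Y_j)$ are regular with equal distributions. Also $\PP\perp\QQ$, $\PP'\perp\QQ'$, and $\PP\cdot\QQ=\PP'\cdot\QQ'$ up to order. Hence $J'(\PP)=J'(\PP')$.

4. It remains to show that $\gamma$ does not depend on $Z$. Let $Z_1,Z_2,Z_3$ be orthogonal infinite null projections whose sum has infinite complement, and let $\p,\q$ be singular. Build a partition with distribution $\p\otimes\q$ as follows. Take the terms with $p_i=0<q_j$ from $Z_1$, those with $p_i=q_j=0$ from $Z_2$, those with $q_j=0<p_i$ from $Z_3$, and the rest from the complement. It is the product of its row sums and its column sums, so
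\begin{equation}\label{eq:gamma}
\gamma(\p\otimes\q,Z_1+Z_2+Z_3)=\gamma(\p,Z_1+Z_2)+\gamma(\q,Z_2+Z_3).
\end{equation}

Let $K$ be the largest null projection. Call $Z\le K$ a \emph{half} if $Z$ and $K-Z$ are infinite. Suppose that $Z$ and $Z+Y$ are halves, with $Y$ infinite. Split $Z=Z_1+Z_2$, and choose an infinite $X\le K-Z-Y$ with infinite remainder. Comparing \eqref{eq:gamma} for the triples $(Z_1,Z_2,Y+X)$ and $(Z_1,Z_2+Y,X)$ gives $\gamma(\p,Z)=\gamma(\p,Z+Y)$. So if $(Z,K-Z)$ and $(Z',K-Z')$ are independent in $K$, then $\gamma(\p,Z)=\gamma(\p,ZZ')=\gamma(\p,Z')$. By Corollary~\ref{crr:chain}, $\gamma(\p,\cdot)$ is constant on halves. By \eqref{eq:gamma}, $\gamma(\p\otimes\q,\cdot)$ is constant on its whole domain.

Finally, let $\p$ have length $n$ and positive part $\p_+$ of length $r<n$. Write $\un_k$ for the uniform vector of length $k$. Pad $\p_+\otimes\un_2$ with zeros to length $n+r$, and pad $\un_{n+r}$ to length $2n$. These two singular vectors have product $\p\otimes\un_k$ up to order, where $k=2(n+r)$. Therefore $\gamma(\p,Z)=\gamma(\p\otimes\un_k,Z)-h(\un_k)$ does not depend on $Z$.
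\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:final}, $J'(\PP)=I_s(\p)$ for a function $I_s$ on $\Sigma$. A partition with distribution $\p\otimes\q$ is the product of its row and column sums, so $I_s$ is a symmetric information. Theorem~\ref{thm:reduction} now gives \eqref{eq:main}, and the bound on $I_s$ follows. Uniqueness follows from Lemma~\ref{lem:unique} with $s=\frac13$.

For the converse, let $A\perp B$ have eigenpartitions $\PP,\QQ$. The operator $\log d_{A\vee B}-\log d_A-\log d_B$ is a combination of those $P_iQ_j$ which are null. These are infinite, so $\mu$ annihilates it. Thus \eqref{eq:main} defines an information, which is clearly bounded.

Continuity of $I$ means that $\mu(P_k)\to\mu(P)$ whenever $P_k\to P$ strongly, where all these projections are infinite, have infinite complements and have probability $\frac13$. This holds if $\mu$ is normal. Conversely, assume it. Let $V_k\le P$ lie in a boolean structure $\A$, with $\rho(P)=\frac13$ and $\rho(V_k)\to0$. As $\mu$ is bounded, the pigeonhole principle gives $W_k\le P^\perp$ in $\A$ with $\rho(W_k)=\rho(V_k)$ and $\mu(W_k)\to0$. Since $P-V_k+W_k\to P$ strongly, $\mu(V_k)\to0$. So $\mu$ is countably additive on every boolean structure.

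Let $E=\sum_{k\ge1}E_k$ be a projection with $E^\perp$ heavy, and split $E^\perp=\sum_{k\ge0}G_k$ into heavy projections. Each of the families $(G_0+E,G_1,G_2,\dots)$ and $(G_0,G_1+E_1,G_2+E_2,\dots)$ lies in a boolean structure. Subtracting the two resulting sums gives $\mu(E)=\sum\mu(E_k)$. So $\mu$ is completely additive, hence normal, on $FMF$ whenever $F^\perp$ is heavy. For a regular partition $(F_1,F_2,F_3)$, every term of $\mu(x)=\sum\mu(F_ixF_j)$ is therefore normal.
\end{proof}

\section{Description of subadditive information}\label{sec:sub}

We first treat functions of the spectrum. The following lemma is a form of the theorem of Acz\'el, Forte and Ng \cite{AFN}; see also \cite{MP}. We include a proof which covers both domains that we need. It uses a typicality argument of the kind found in \cite{W}. The rank of a vector is the number of its nonzero entries.

\begin{lem}\label{lem:AFN}
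Let $h$ be a real function on all probability vectors, or on all strictly positive ones. Suppose that $h$ is invariant under permutations and additive on tensor products, and that its value on a joint distribution is at most the sum of its values on the two marginals. Then $h(\p)=aS(\p)+b\log\rk\p+\ell(n)$ for $\p$ of length $n$, where $a,b\ge0$ and $\ell(mn)=\ell(m)+\ell(n)$.
\end{lem}

\begin{proof}
Let $\p^1,\dots,\p^m$ be rearrangements of $\p$ and let $\tau$ be a strictly positive probability vector. The joint distribution $(\tau_jp^j_i)$ is a rearrangement of $\p\otimes\tau$, with marginals $\sum\tau_j\p^j$ and $\tau$. Hence
\begin{equation}\label{eq:schur}
h(\p)\le h\Big(\sum\tau_j\p^j\Big).
\end{equation}

We claim that $h(\p)\le h(\q)$ if $\p,\q$ have equal length, $S(\p)<S(\q)$ and $\rk\p\le\rk\q$. We may assume that $\p$ is supported in the support $X$ of $\q$. Consider the exchangeable distributions which are convex combinations of images of $\p^{\otimes k}$ under permutations of the set $X^k$. Their one-letter marginals form a convex set $C_k$. By \eqref{eq:schur} and subadditivity, $h\ge h(\p)$ on $C_k$.

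Let $\q'$ be supported in $X$ with $S(\q')>S(\p)$, and let $\epsilon>0$ be small. For large $k$, all but $\epsilon$ of the mass of $\p^{\otimes k}$ lies on at most $2^{k(S(\p)+\epsilon)}$ words. At least $2^{k(S(\q')-\epsilon)}$ words in $X^k$ have letter frequencies within $\epsilon$ of $\q'$. Permute the former words into the latter and symmetrise over the $k$ positions. This shows that $\operatorname{dist}(\q',C_k)\to0$. Apply this to the vertices of a small simplex which surrounds $\q$ among the distributions on $X$. By convexity, $\q\in C_k$ for large $k$, which proves the claim.

The triples
\[
(x,y,z)=\big(S(\q)-S(\p),\ \log\rk\q-\log\rk\p,\ h(\q)-h(\p)\big),
\]
with $\p,\q$ of equal length, form a subgroup of $\R^3$. On it, $x>0$ and $y\ge0$ imply $z\ge0$. Every real $x$ occurs with $y=0$, since an interval of values does. Adding multiples of a triple $(0,0,z)$ to one with $x>0=y$ shows that $z=0$. So $z$ is an additive function of $(x,y)\in\R\times\Lambda$, for a subgroup $\Lambda\subset\R$. It is monotone on $\R\times\{0\}$, hence equal to $ax$ there with $a\geq0$. Letting $x\downarrow0$ shows that it is monotone on $\{0\}\times\Lambda$, hence equal to $by$ there with $b\geq0$. Thus $h-aS-b\log\rk$ depends only on the length, and it is additive.
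\end{proof}

Now let $I$ be a subadditive information on subsystems. By \eqref{eq:transfer},
\begin{equation}\label{eq:Jsub}
J\big((P_iQ_j)\big)\le J(\PP)+J(\QQ)
\end{equation}
for commuting partitions with all $P_iQ_j$ infinite. By Lemma~\ref{lem:latin}, $\varphi(P)$ takes a constant value $c$ when $\rho(P)=\frac12$.

\begin{lem}\label{lem:auto}
We have $\varphi(Q)\le c$ whenever $Q,Q^\perp$ are heavy, and $I$ is bounded.
\end{lem}

\begin{proof}
Let $(Q,Q^\perp)\perp(D,D^\perp)$ be regular, and put $P=QD^\perp+Q^\perp D$. The pairs $Q,D$ and $P,D$ generate the same four-term partition. So \eqref{eq:Jsub} gives $\varphi(Q)+\varphi(D)\le\varphi(P)+\varphi(D)$, that is, $\varphi(Q)\le\varphi(P)$. Taking $\rho(D)=\frac12$ we get $\varphi(Q)\le c$.

If $\rho(Q)=\frac14$, then $\rho(P)=\frac14+\frac12\rho(D)$. Every $P$ with $P,P^\perp$ infinite and $\frac13\le\rho(P)\le\frac23$ arises in this way, by splitting $P$ and $P^\perp$ in two. So it suffices to bound $\varphi(Q)$ below for $\rho(Q)=\frac14$.

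Consider $\sum\varphi(U_l)$ for uniformly distributed partitions $(U_1,\dots,U_4)$. Within a boolean structure, swap $V\le U_1$ with $W\le U_2$. By Lemma~\ref{lem:swap}, $\varphi(U_1)$ changes by $\Delta_3(V,W)$ and $\varphi(U_2)$ by $-\Delta_3(V,W)$. So the sum is constant in each structure, and by Corollary~\ref{crr:chain} it has one value $c'$ throughout $M$. Our $Q$ is a term of such a partition, whence $\varphi(Q)\ge c'-3c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The functions \eqref{eq:sub} are subadditive informations, by the standard properties of entropy and rank. Conversely, let $I$ be a subadditive information. By Lemma~\ref{lem:auto} it has the form \eqref{eq:main}. We show that $\mu=0$.

Realise a strictly positive joint distribution by arcs of the circle in a boolean structure. Average \eqref{eq:Jsub} over $k$ equally spaced rotations and let $k\to\infty$. The terms containing $\mu$ tend to $0$, as in $(*)$. So $I_s$ satisfies the hypotheses of Lemma~\ref{lem:AFN} on strictly positive vectors. In particular $I_s(p,1-p)=c-a(1-S(p,1-p))$ for $0<p<1$. Let $P,P^\perp$ be heavy with $\rho(P)=p>\frac12$. Since $\varphi(P)\le c$,
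\[
\mu(P)\le\eta(p):=a\,\frac{1-S(p,1-p)}{\log(p/(1-p))},
\]
and $\eta(p)\to0$ as $p\downarrow\frac12$.

Let $Q,Q^\perp$ be infinite with $\rho(Q)=\frac12$. Split $Q^\perp$ into $k\ge2$ infinite projections of equal probability. One of them, say $E$, has $|\mu(E)|\le\|\mu\|/k$. Taking $P=Q+E$ gives $\mu(Q)\le\eta(\frac12+\frac1{2k})+\|\mu\|/k$, and so $\mu(Q)\le0$. The same holds for $Q^\perp$, hence $\mu(Q)=0$. By Lemma~\ref{lem:unique}, $\mu=0$.

Now \eqref{eq:Jsub} says that $I_s$ is subadditive on all of $\Sigma$, and Lemma~\ref{lem:AFN} gives \eqref{eq:sub}.
\end{proof}

\section{Remarks and questions}\label{sec:rem}

\subsection{Remarks on the hypotheses}

Boundedness cannot be omitted from Theorem~\ref{thm:main}. Let $\rho$ be faithful, let $\nu\in M^*$ be nonzero and self-adjoint with $\nu(1)=0$, and let $\alpha:\R\to\R$ be additive and discontinuous. Then $I(N)=\nu(\alpha(\log d_N))$ is an information. If it had the form \eqref{eq:main}, Lemma~\ref{lem:unique} applied to qubits would give $\alpha(x)\nu=x\mu$ for all $x$, which is impossible.

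Some assumption on $M$ is also needed. In $M_4(\C)$ with its tracial state, the only qubit commuting with a qubit $A$ is $A^c$. Any function with $I(A^c)=-I(A)$ on qubits and $I(\C)=I(M_4(\C))=0$ is then a subadditive information, although all subsystems are maximally mixed.

\subsection{Information on channels}

Since the state need not be faithful, Theorem~\ref{thm:main} has a consequence for finite-dimensional systems, a single qubit included. A channel is a completely positive trace-preserving map.

\begin{crr}
Let $\sigma$ be an invertible density matrix on $\C^d$. Let $I$ be a real function on all channels $\Lambda:M_d(\C)\to M_n(\C)$, $n\ge1$, which is unchanged by unitary conjugation of the output. Assume that $I(\Lambda)=I(\Lambda_1)+I(\Lambda_2)$ whenever $\Lambda$ has a bipartite output, with marginal channels $\Lambda_1,\Lambda_2$, and $\Lambda(\sigma)=\Lambda_1(\sigma)\otimes\Lambda_2(\sigma)$. Assume also that $I$ is bounded on the channels with $n=2$ for which the eigenvalues of $\Lambda(\sigma)$ lie in $[\frac13,\frac23]$. Then there are a symmetric information $I_s$ on all probability vectors and a traceless Hermitian matrix $X$ such that
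\[
I(\Lambda)=I_s(\operatorname{spec}\Lambda(\sigma))+\tr\big(\Lambda(X)\log\Lambda(\sigma)\big).
\]
\end{crr}

\begin{proof}
Let $H=\C^d\oplus\ell^2$, $M=B(H)$ and $\rho=\sigma\oplus0$, and let $E$ be the projection onto $\C^d$. For a subsystem $N$, the map $x\mapsto ExE$ on $N$ is dual to a channel $\Lambda_N$, defined up to an output unitary. Every channel arises in this way, because a Stinespring isometry $\C^d\to\C^n\otimes\ell^2$ extends to a unitary from $H$. The function $N\mapsto I(\Lambda_N)$ is a bounded information, so \eqref{eq:main} holds. It is invariant under conjugation by $2E-1$, which preserves $\rho$. By uniqueness, $\mu$ is invariant too. Also $\mu$ vanishes on $E^\perp ME^\perp$, since each projection there is a difference of infinite null projections or is one itself. Hence $\mu(x)=\tr(XExE)$ for some traceless Hermitian $X$.
\end{proof}

\subsection{A comparison with earlier descriptions of information}

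The closest result is \cite[Theorem 1]{PSq}. It describes bounded continuous informations on partitions in $B(H)$ by the formula $I_s+\sum\tr(\mu P_i)\log\rho(P_i)$, building on the commutative theory of \cite{PS}; see also \cite{So}. The boundedness and continuity conditions there are not the same as ours. Theorem~\ref{thm:reduction} shows that a theory of measurements of this kind governs additive functions of noncommutative subsystems as well. Theorem~\ref{thm:conn} takes over the role played in \cite{PSq} by the connectedness of boolean structures. The dephasing by a maximally mixed ancilla in Lemma~\ref{lem:dephase} is a standard device of quantum information theory; see \cite{BWGE,W}.

For subsystems the nonsymmetric term has a direct meaning. If $d_N$ is invertible, then $-\mu(\log d_N)$ is the derivative at $\epsilon=0$ of the entropy of $(\rho+\epsilon\mu)|_N$. So the only way in which a bounded information can depend on more than the spectrum is through a first variation of the entropy, in one direction $\mu$ common to all subsystems.

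Characterisations of entropy by additivity and subadditivity go back to \cite{AFN} and, for density matrices, to Ochs \cite{O}. Further characterisations are given in \cite{MP,BEGMW}, and the entanglement entropy of pure states is characterised in \cite{DHR}. These results concern functions of a variable state, and their axioms include or directly imply invariance under permutations or (local) unitaries. Theorem~\ref{thm:sub} concerns a single state and derives the invariance.

It also has a consequence which invariant characterisations do not give. Suppose that $S(\p(N))=I_1(N)+I_2(N)$, where $I_1,I_2$ are arbitrary subadditive functions on subsystems. Both must then be additive on independent pairs. By Theorem~\ref{thm:sub}, each is a multiple of the entropy plus a function of the size, since nonnegative rank terms cannot cancel. Thus the entropy in any normal state spans an extreme ray of the cone of all subadditive functions on subsystems, modulo the functions $\ell(n(N))$.

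\begin{questions}
Do Theorems \ref{thm:main} and \ref{thm:sub} have analogues for a nontracial normal state on a factor of type {\rm II}$_1$? What replaces \eqref{eq:main} when independence is required in two noncommuting states at once?
\end{questions}

\end{document}
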